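\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}

\DeclareMathOperator{\margin}{margin}
\newcommand{\rob}{\mathrm{rob}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Convergence and Margin\\ for Adversarial Training on Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training fits a model to worst-case perturbations of its data.
For logistic regression on separable data, Charles, Rajput, Wright and
Papailiopoulos proved that with gradient updates, the robust risk of the last
iterate is $O(\ln(t)^2/t)$. Their proof rests on bounding the Hessian of the
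robust risk along the training path. We give a short proof that never
differentiates the robust risk. It uses the fact that adversarial examples
computed before a step are still optimal after it, up to a quadratic error. The
resulting bound is smaller and allows larger step sizes. We also give short
proofs of their two companion theorems, on stochastic updates and on arbitrary
empirical risk minimizers.
\end{abstract}

\section{Introduction}

A classifier that fits its training set can often be fooled by slightly moving
an input. {\it Adversarial training} counters this by alternating two steps: find
the most damaging small perturbations of the data, then update the model on the
perturbed points \cite{goodfellow,madry}.

Charles, Rajput, Wright and Papailiopoulos \cite{charles} analyzed this procedure
for linear classifiers and $\ell_2$ perturbations. Their main theorem states that
on separable data, full-batch gradient updates reduce the robust logistic risk to
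$O(\ln(t)^2/t)$ in $t$ steps, and so reach a large margin in polynomial time.
They also proved a high-probability version for stochastic updates, and an
exponential lower bound for updates by an arbitrary empirical risk minimizer
(ERM).

The obstacle in the main theorem is that the robust risk is not smooth. The proof
in \cite{charles} differentiates it by Danskin's theorem, computes its Hessian
away from the origin, bounds the eigenvalues on the segments between consecutive
iterates, and then appeals to a convergence lemma from \cite{ji}.

\paragraph{Our contributions.}
We show that no calculus of the robust risk is needed. During a step we hold the
adversarial examples fixed, which makes it a step of ordinary logistic
regression. We then bound the adversary's gain from recomputing the examples by
the inequality $2ab\le a^2+b^2$. The complete proof of the main theorem consists
of Lemmas \ref{lem:step} and \ref{lem:stale}, a few lines each, and the two
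paragraphs of Appendix \ref{app:gd}.

Lemma \ref{lem:step} also gives the stochastic theorem. The original proof bounds
a sum of derivatives by a Perceptron argument, applies a martingale Bernstein
inequality, and converts derivatives back into losses. We bound the sum of losses
directly and finish with Markov's inequality. In the lower bound, a greedy choice
of sign vectors replaces the Johnson--Lindenstrauss lemma. Each of our three
theorems implies its counterpart in \cite{charles}, constants included.

\subsection{Related Work}

Our argument is closest to that of \cite{charles}, and we keep its outline: show
that the risk decreases, and track the distance to a multiple of the max-margin
classifier. That outline comes from Ji and Telgarsky \cite{ji}. We also keep from
\cite{charles} the Perceptron-style observation \cite{novikoff} that the iterates
avoid the origin, the passage from risk to margin, and the form of the
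classifiers in the lower bound.

Li, Fang, Xu and Zhao \cite{li} independently obtained the rate for the
exponential loss, and Hayes, Balle and Kumar \cite{hayes} adapted their analysis
to the logistic loss. Both work with the Hessian of the robust risk. Both also
observe, as we will, that the first step benefits from the full margin of the
clean data. Zou, Frei and Gu \cite{zou} avoid smoothness, but bound the best
iterate, with a step size proportional to the target accuracy. Feng and Paudice
\cite{feng} treat $\ell_\infty$ perturbations and arbitrary constant step sizes,
with instance-dependent rates.

The inequalities we use are classical. Lemma \ref{lem:stale} comes from the
quadratic majorant of the norm familiar from reweighted least squares. It
expresses the stability of best responses over a curved set, which has been
exploited in online learning \cite{huang}. For stochastic updates we use the
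self-bounding property of smooth nonnegative losses \cite{srebro} and the usual
multiplicative Chernoff argument. Without an adversary, bounds of the same shape
appear in expectation in \cite{shamir} and with high probability in \cite{wu}.

\section{Overview}

Let $S=\{(x_i,y_i)\}_{i=1}^n\subseteq\real^d\times\{\pm1\}$, and let $\|\cdot\|$
be the Euclidean norm. We consider losses $\ell(w,x,y)=f(-y\ip{w}{x})$ with $f$
nondecreasing. For a radius $\alpha$, the robust loss and robust risk are
\[
\ell_{\rob}(w,x,y)=\max_{\|\delta\|\le\alpha}\ell(w,x+\delta,y),\qquad
L_{\rob}(w)=\frac1n\sum_{i=1}^n\ell_{\rob}(w,x_i,y_i).
\]
For $w\ne0$, let $\margin_S(w)=\min_i y_i\ip{w}{x_i}/\|w\|$. We work under the
hypotheses of \cite{charles}.

\begin{asm}
There is a unit vector $w^*$ with $y_i\ip{w^*}{x_i}\ge\gamma$ for all $i$, and
$\|x_i\|\le1$ for all $i$.
\end{asm}
\begin{asm}
$0\le\alpha<\gamma\le1$.
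\end{asm}

\paragraph{Adversarial training.}
Write $\overline w=w/\|w\|$, with $\overline 0=0$. By Cauchy--Schwarz, the
maximum defining $\ell_{\rob}$ is attained at the {\it adversarial example}
$x-y\alpha\overline w$. At $w=0$ all perturbations tie, and this formula selects
the clean example, as the proofs in \cite{charles} do. Setting
$z_i(w)=\alpha\overline w-y_ix_i$, we have
\begin{gather}
\ell_{\rob}(w,x_i,y_i)=f\big(\alpha\|w\|-y_i\ip{w}{x_i}\big)
=f\big(\ip{w}{z_i(w)}\big),\label{eq:rob}\\
\|z_i(w)\|\le1+\alpha,\qquad \ip{w^*}{z_i(w)}\le-(\gamma-\alpha).\label{eq:z}
\end{gather}
Adversarial training starts at $w_0=0$. At step $j$ it computes adversarial
examples for $w_j$, and an update rule then produces $w_{j+1}$.

\paragraph{Main results.}
The three theorems of \cite{charles} concern three update rules. We prove them in
the following forms, where $\tilde O$ hides logarithmic factors.

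\begin{theorem}[Informal]
An arbitrary ERM can keep returning models of margin $\epsilon\le\alpha$ for
$\exp(\Omega(d\epsilon^2/\gamma^2))$ steps.
\end{theorem}

\begin{theorem}[Informal]
With full-batch gradient updates,
$L_{\rob}(w_t)=O\big(\ln(t)^2/((\gamma-\alpha)^2t)\big)$, and the margin exceeds
$\alpha$ after $\tilde O(n/(\gamma-\alpha)^2)$ steps.
\end{theorem}

\begin{theorem}[Informal]
With stochastic gradient updates, the same holds with high probability for the
average of the iterates.
\end{theorem}

\section{Limits of Adversarial Training with an Arbitrary ERM}

Call $\{w_t\}_{t\ge0}$ {\it admissible} if $w_0=0$ and every later $w_t$ strictly
separates $S$ together with all adversarial examples for $w_0,\dots,w_{t-1}$.
These are the sequences that an ERM for the $0$--$1$ loss may output.

\begin{theorem}\label{thm:erm}
Let $d\ge2$, let $v\in\real^d$ be a unit vector, and let
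$S=\{(\gamma v,1),(-\gamma v,-1)\}$. For every $0<\epsilon\le\alpha$, some
admissible sequence has $\margin_S(w_t)=\epsilon$ whenever
\[
1\le t\le\exp\left(\frac{(d-1)\epsilon^2}{2(\gamma+\epsilon)^2}\right).
\]
\end{theorem}

This gives \cite[Theorem 4]{charles} with its unspecified constant equal to
$1/2$. The proof is in Appendix \ref{app:erm}.

\section{Two Inequalities for Gradient-based Updates}

From now on $f(a)=\ln(1+e^a)$. This function is convex, with $0<f(a)\le e^a$,
$0<f'<1$ and $f'(0)=1/2$. Since $f''=f'(1-f')\le1/4$, it satisfies
\begin{equation}\label{eq:taylor}
f(a+b)\le f(a)+f'(a)\,b+b^2/8\qquad\text{for all }a,b\in\real.
\end{equation}
Given a nonempty batch $I_j\subseteq[n]$, the loss and gradient on its
adversarial examples are
\[
\ell_j=\frac1{|I_j|}\sum_{i\in I_j}f\big(\ip{w_j}{z_i(w_j)}\big),\qquad
g_j=\frac1{|I_j|}\sum_{i\in I_j}f'\big(\ip{w_j}{z_i(w_j)}\big)\,z_i(w_j),
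\]
and the update is $w_{j+1}=w_j-\eta_jg_j$ with $\eta_j>0$. In $\alpha$-GD we take
$I_j=[n]$, so that $\ell_j=L_{\rob}(w_j)$. In $\alpha$-SGD, $I_j$ is a single
uniform index, drawn independently of the past.

The first inequality is the standard estimate for one gradient step. It holds for
any batch and any step size.

\begin{lemma}\label{lem:step}
Let $m\ge1$ and $u=\frac{\ln(m)}{\gamma-\alpha}w^*$. For all $j\ge0$,
\[
2\eta_j\Big(\ell_j-\frac{\eta_j}{2}\|g_j\|^2-\frac1m\Big)
\le\|w_j-u\|^2-\|w_{j+1}-u\|^2 .
\]
\end{lemma}

\begin{proof}
For $z=z_i(w_j)$, convexity of $f$ and \eqref{eq:z} give
\[
f(\ip{w_j}{z})+f'(\ip{w_j}{z})\ip{u-w_j}{z}\le f(\ip{u}{z})\le f(-\ln m)\le 1/m.
\]
Averaging over $I_j$ yields $\ell_j-1/m\le\ip{g_j}{w_j-u}$. The claim follows,
since its right side equals $2\eta_j\ip{g_j}{w_j-u}-\eta_j^2\|g_j\|^2$.
\end{proof}

The second says that an adversarial example for $w$ is nearly optimal against any
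nearby model $v$. It replaces the whole Hessian analysis.

\begin{lemma}\label{lem:stale}
For all $v$, all $w\ne0$ and all $i$,
\[
\ell_{\rob}(v,x_i,y_i)\le f\big(\ip{v}{z_i(w)}\big)+\frac{\alpha\|v-w\|^2}{2\|w\|}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rob} and $0<f'<1$, it suffices to note that
\[
\ip{v}{z_i(v)}-\ip{v}{z_i(w)}
=\alpha\,\frac{2\|v\|\|w\|-2\ip{v}{w}}{2\|w\|}
\le\frac{\alpha\|v-w\|^2}{2\|w\|},
\]
where we used $2\|v\|\|w\|\le\|v\|^2+\|w\|^2$.
\end{proof}

\section{Convergence for Logistic Regression}

Both convergence theorems follow by summing Lemma \ref{lem:step}, given a lower
bound on $\ell_j-\frac{\eta_j}{2}\|g_j\|^2$. For $\alpha$-GD that bound is
$L_{\rob}(w_{j+1})$, and for $\alpha$-SGD it is $\ell_j/2$.

\subsection{Risk and Margin of $\alpha$-GD}\label{sec:gd}

We now state the main theorem. Proofs for this subsection are in Appendix
\ref{app:gdall}.

\begin{theorem}\label{thm:gd}
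Run $\alpha$-GD with $w_0=0$, $\eta_0=1$, and
$\eta_j\le\big(\frac{2\alpha}{\gamma}+\frac{(1+\alpha)^2}{4}\big)^{-1}$ for
$j\ge1$. For every $t\ge2$ and $m\ge2$,
\[
L_{\rob}(w_t)\le\frac1m+\bigg(\sum_{j=1}^{t-1}\eta_j\bigg)^{-1}
\frac{\ln(m)^2}{2(\gamma-\alpha)^2}.
\]
\end{theorem}

Taking $m=t$ gives \cite[Theorem 5]{charles}, which makes the stronger assumption
$\eta_j\le\big(\frac{2\alpha}{\gamma-\alpha}+(1+\alpha)^2\big)^{-1}$ and has the
weaker conclusion
\[
L_{\rob}(w_t)\le\frac1t+\bigg(\sum_{j=1}^{t-1}\eta_j\bigg)^{-1}
\left(\frac14+\frac{\ln(t)^2}{(\gamma-\alpha)^2}\right).
\]
Theorem \ref{thm:gd} permits $\eta_j=1/3$ however close $\alpha$ is to $\gamma$.
To obtain a margin, we use the following observation from \cite{charles}.

\begin{lemma}\label{lem:margin}
Any $w$ with $L_{\rob}(w)<\ln(2)/n$ has $\margin_S(w)>\alpha$.
\end{lemma}

\begin{cor}\label{cor:gd}
In Theorem \ref{thm:gd}, let $\eta_j=\eta$ for $j\ge1$. Then
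$\margin_S(w_t)>\alpha$ whenever
\[
t\ge1+\frac{3n\ln(3n)^2}{2\eta(\gamma-\alpha)^2}.
\]
\end{cor}

\subsection{Risk and Margin of $\alpha$-SGD}\label{sec:sgd}

Let $\hat w_t=\frac1t\sum_{j<t}w_j$. Proofs for this subsection are in Appendix
\ref{app:sgd}.

\begin{theorem}\label{thm:sgd}
Run $\alpha$-SGD with $w_0=0$ and constant step size
$\eta\le\min\{1,2(1+\alpha)^{-2}\}$. Fix $t\ge1$ and $\delta\in(0,1)$, and let
$U=\ln(t)/(\gamma-\alpha)$. With probability at least $1-\delta$,
\[
L_{\rob}(\hat w_t)\le\frac{2U^2+4}{\eta t}+\frac{(4U+8)\ln(1/\delta)}{t}.
\]
\end{theorem}

Under the same hypotheses, the bound in \cite[Theorem 7]{charles} is
\[
\frac{4U+6}{\eta t}\left(\frac{8U+8}{\gamma-\alpha}+4\ln(1/\delta)\right).
\]
Since $\eta\le1$ and $\gamma-\alpha\le1$, ours is smaller term by term. Its
leading term scales as $(\gamma-\alpha)^{-2}$ instead of $(\gamma-\alpha)^{-3}$.

\begin{cor}\label{cor:sgd}
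In Theorem \ref{thm:sgd}, suppose that $t\ge3$ and
\[
\frac{t}{\ln(t)^2}\ge18n\left(\frac1{\eta(\gamma-\alpha)^2}
+\frac{\ln(1/\delta)}{\gamma-\alpha}\right).
\]
Then $\margin_S(\hat w_t)>\alpha$ with probability at least $1-\delta$.
\end{cor}

Absorbing the logarithms in Corollaries \ref{cor:gd} and \ref{cor:sgd} into an
arbitrary power $q>1$ recovers the two margin corollaries of \cite{charles}.

\section{Conclusion}

The convergence of adversarial training on separable data follows from one-variable
facts about the logistic loss and one inequality for the Euclidean norm. The
roundness of the perturbation set matters in Lemma \ref{lem:stale}, which is what
makes the risk decrease at every step. For $\ell_\infty$ perturbations the risk
can increase infinitely often \cite{feng}. It would be interesting to know how
much curvature a last-iterate bound like Theorem \ref{thm:gd} requires.

\appendix

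\section{Proof of Theorem \ref{thm:erm}}\label{app:erm}

We use Hoeffding's inequality \cite{hoeffding}: the mean of $k$ independent
uniform signs exceeds $\theta>0$ with probability at most $e^{-k\theta^2/2}$.

\begin{proof}
Let $a=\epsilon/\gamma\in(0,1)$, $\theta=a/(1+a)$ and $N=e^{(d-1)\theta^2/2}$, so
that $N$ is the bound on $t$ in the statement. Fix an orthonormal basis of
$v^\perp$, and let $Q\subseteq v^\perp$ consist of the vectors with all
coordinates $\pm(d-1)^{-1/2}$. By Hoeffding's inequality, each element of $Q$ has
inner product greater than $\theta$ with at most a $1/N$ fraction of $Q$. So for
$1\le t\le N$ we can successively pick $s_t\in Q$ with $\ip{s_t}{s_j}\le\theta$
for all $1\le j<t$.

Set $w_t=av+\sqrt{1-a^2}\,s_t$. This is a unit vector with margin
$\gamma a=\epsilon$. For $1\le j<t$ we have
$\ip{w_t}{w_j}\le a^2+(1-a^2)\theta=a$, and also $\ip{w_t}{w_0}=0\le a$. The
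adversarial examples for $w_j$ are $\pm(\gamma v-\alpha w_j)$, with labels
$\pm1$, and $w_t$ classifies them correctly because
\[
\ip{w_t}{\gamma v-\alpha w_j}\ge(\gamma-\alpha)a>0.
\]
For $t>N$, taking $w_t=v$ keeps the sequence admissible.
\end{proof}

\section{Proof of Results in Section \ref{sec:gd}}\label{app:gdall}

\subsection{Proof of Theorem \ref{thm:gd}}\label{app:gd}

\begin{proof}
The first step gives $w_1=\frac1{2n}\sum_iy_ix_i$, so $\|w_1\|\le1/2$ and
$\ip{w_1}{w^*}\ge\gamma/2$. By \eqref{eq:z}, $\ip{g_j}{w^*}\le0$ for all $j$.
Hence $\|w_j\|\ge\ip{w_j}{w^*}\ge\gamma/2$ for all $j\ge1$. For such $j$, apply
Lemma \ref{lem:stale} with $w=w_j$ and $v=w_{j+1}$, and then \eqref{eq:taylor}
with $a=\ip{w_j}{z_i(w_j)}$ and $b=-\eta_j\ip{g_j}{z_i(w_j)}$. Averaging over $i$
and using the bound on $\eta_j$,
\[
L_{\rob}(w_{j+1})\le\ell_j-\eta_j\|g_j\|^2
+\left(\frac{(1+\alpha)^2}{8}+\frac{\alpha}{\gamma}\right)\eta_j^2\|g_j\|^2
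\le\ell_j-\frac{\eta_j}{2}\|g_j\|^2 .
\]

Since $\ell_j=L_{\rob}(w_j)$, the risk is nonincreasing from $w_1$ on, and so
$\ell_j-\frac{\eta_j}{2}\|g_j\|^2\ge L_{\rob}(w_t)$ for $1\le j<t$. Summing Lemma
\ref{lem:step} over these $j$ gives
\[
2\bigg(\sum_{j=1}^{t-1}\eta_j\bigg)\Big(L_{\rob}(w_t)-\frac1m\Big)
\le\|w_1-u\|^2\le\frac14-\gamma\|u\|+\|u\|^2\le\frac{\ln(m)^2}{(\gamma-\alpha)^2},
\]
where the last step uses $\gamma\|u\|\ge\ln2>1/4$.
\end{proof}

\paragraph{Remark.}
The statement in \cite{charles} holds however the tie at $w_0=0$ is broken. Any
initial perturbations give $\|w_1\|\le1$ and $\ip{w_1}{w^*}\ge(\gamma-\alpha)/2$.
The proof then applies with $\alpha/(\gamma-\alpha)$ in place of $\alpha/\gamma$,
and with $\|w_1-u\|^2\le1-\ln2+\|u\|^2\le\frac12+\|u\|^2$.

\subsection{Proof of Lemma \ref{lem:margin}}

\begin{proof}
Losses are nonnegative, so each $\ell_{\rob}(w,x_i,y_i)$ is less than
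$\ln2=f(0)$. By \eqref{eq:rob}, $y_i\ip{w}{x_i}>\alpha\|w\|$ for all $i$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gd}}

\begin{proof}
Theorem \ref{thm:gd} with $m=3n$ gives $L_{\rob}(w_t)\le2/(3n)<\ln(2)/n$. Now
apply Lemma \ref{lem:margin}.
\end{proof}

\section{Proof of Results in Section \ref{sec:sgd}}\label{app:sgd}

\subsection{Proof of Theorem \ref{thm:sgd}}

\begin{proof}
Taking $b=-4f'(a)$ in \eqref{eq:taylor} and using $f>0$ shows that
$f'(a)^2\le f(a)/2$. Thus
$\eta\|g_j\|^2\le\eta(1+\alpha)^2\ell_j/2\le\ell_j$. Sum Lemma \ref{lem:step}
with $m=t$, so that $\|u\|=U$. Since $\eta\le1$, on every sample path we get
\begin{equation}\label{eq:path}
\|w_k-u\|^2+\eta\sum_{j<k}\ell_j\le U^2+2\qquad\text{for }0\le k\le t.
\end{equation}
By \eqref{eq:z} and \eqref{eq:path}, for all $i$ and all $j<t$,
\[
\ip{w_j}{z_i(w_j)}\le\ip{w_j-u}{z_i(w_j)}\le2\sqrt{U^2+2}\le2U+3.
\]
As $f(0)<1$ and $f'<1$, it follows that $0\le\ell_j\le M:=2U+4$.

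Let $\EE_j$ denote expectation given $I_0,\dots,I_{j-1}$, so that
$\EE_j\ell_j=L_{\rob}(w_j)$. Since $e^{-s}\le1-s/2$ on $[0,1]$,
\[
\EE_j\,e^{-\ell_j/M}\le1-\frac{L_{\rob}(w_j)}{2M}\le e^{-L_{\rob}(w_j)/(2M)}.
\]
Conditioning successively shows that
$\exp\big(\frac1{2M}\sum_{j<t}(L_{\rob}(w_j)-2\ell_j)\big)$ has mean at most $1$.
By Markov's inequality and \eqref{eq:path}, with probability at least $1-\delta$,
\[
\sum_{j<t}L_{\rob}(w_j)\le2\sum_{j<t}\ell_j+2M\ln(1/\delta)
\le\frac{2U^2+4}{\eta}+(4U+8)\ln(1/\delta).
\]
Finally, $L_{\rob}$ is convex, being an average of maxima of convex functions, so
the left side is at least $tL_{\rob}(\hat w_t)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sgd}}

\begin{proof}
For $t\ge3$ we have $U\ge\ln t\ge1$, so the bound in Theorem \ref{thm:sgd} is at
most
\[
\frac{12\ln(t)^2}{t}\left(\frac1{\eta(\gamma-\alpha)^2}
+\frac{\ln(1/\delta)}{\gamma-\alpha}\right)\le\frac2{3n}<\frac{\ln 2}{n}.
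\]
Lemma \ref{lem:margin} completes the proof.
\end{proof}

\end{document}
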